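\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\DeclareMathOperator{\diag}{diag}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Hr}{\mathcal H_r}
\newcommand{\Lp}{\mathcal L}
\newcommand{\R}{\mathcal R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{On the Sparsest Para-Unitary Decomposition of Matrices\\ Holomorphic on a Prescribed Annulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $N\times N$ matrix that is holomorphic on the unit circumference can be reduced by holomorphic para-unitary factors to a block pseudo-circulant form, described by $2N$ real functions. The factors are holomorphic on an annulus that depends on the matrix. We study what remains when the annulus $1/r\le|z|\le r$ is fixed in advance. For every $r>1$, no finite list of normal forms that depend polynomially on fewer than $N(N+1)$ real functions covers all Laurent polynomial matrices, and in some of these matrices at most $N(N-1)/2$ entries can be annihilated. Both bounds are sharp for matrices whose determinant is not identically zero, since we prove that these can always be made triangular on the given annulus. With Laurent polynomial factors the triangular form may fail to exist, but every Laurent polynomial matrix has an exact staircase form with $(N-1)(N-2)/2$ zeros. For $M\times N$ matrices with $M\ge N$, we determine the worst-case number of zeros to within $5N/4$.
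\end{abstract}

\section{Introduction}

A broadband multiple-input multiple-output channel is described by a matrix $\m A(z)$ of transfer functions. To decouple it without changing the energy of the signals, one looks for a factorization
\begin{equation}\label{eq:dec}
\m A(z)=\m U(z)\m C(z)\m V^P(z)
\end{equation}
with $\m C(z)$ as simple as possible. Here $\m V^P(z):=\m V(1/\overline z)^H$, and $\m U,\m V$ are square and para-unitary, i.e.\ $\m U^P\m U=\m I$ and $\m V^P\m V=\m I$. Polynomial EVD, SVD and QR algorithms \cite{MBCRF,FMDC,KBPW} produce approximately diagonal or triangular middle factors.

The exact theory near the unit circumference $S^1$ is well understood. An SVD exists in Puiseux series \cite{BN,WPBPM}, and Barbarino \cite{Bar} showed that the fractional powers can be removed: if $\m A$ is holomorphic on $S^1$, then \eqref{eq:dec} holds with all factors holomorphic on $S^1$ and with $\m C$ block diagonal, each block being pseudo-circulant. A pseudo-circulant block is a circulant matrix whose entries above the diagonal have been multiplied by $z^{-1}$, so it is determined by its first column.

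That theorem gives up a little structure to gain regularity, and we ask how far this exchange can go. For $r\ge1$, let $\Hr$ be the ring of functions holomorphic on a neighbourhood of
$$K_r:=\{z: 1/r\le |z|\le r\},$$
and let $\Lp\subset\Hr$ be the ring of Laurent polynomials. The result of \cite{Bar} concerns $\mathcal H_1$. Asking for factors in $\Hr$ with $r>1$ means prescribing an exponential decay rate for the impulse responses of the filters, and asking for factors in $\Lp$ means that the responses are finite. It is known that polynomial factors need not achieve a diagonal form \cite{IC}, and the branch points of the singular values are an evident obstacle to it on a wide annulus. These facts leave room for other forms of comparable size, such as banded matrices or small diagonal blocks. We are not aware of an earlier lower bound that excludes them.

To compare different structures, call a function \emph{real} if $f=f^P$. A \emph{form with $p$ parameters} is a matrix $\m P(x_1,\dots,x_p)$ whose entries are polynomials in $x_1,\dots,x_p$ with coefficients meromorphic on $K_r$. We say that $\m C(z)$ \emph{has the form} $\m P$ if $\m C=\m P(\psi_1,\dots,\psi_p)$ for some real functions $\psi_k$ meromorphic on $K_r$. Since $f=\frac{f+f^P}2+j\frac{f-f^P}{2j}$, where $j^2=-1$, a free complex entry costs two parameters. Thus a zero pattern with $m$ free entries has $2m$ parameters, and the $N\times N$ triangular form has $N(N+1)$. The theorem of \cite{Bar} provides, for $r=1$, a finite list of forms with $2N$ parameters that covers all $N\times N$ matrices.

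We show that for every $r>1$ the number $2N$ must be replaced by $N(N+1)$. For $M\ge N$, let
$$\nu(M,N):=\binom M2+\binom N2-\binom{(M-2N)_+}{2},\qquad\text{so that}\quad \nu(N,N)=N(N-1).$$
\begin{itemize}
\item Given $r>1$ and finitely many $M\times N$ forms with fewer than $2MN-\nu(M,N)$ parameters each, some Laurent polynomial matrix of rank $N$ cannot be brought to any of them by para-unitary factors over $\Hr$. In particular, no more than $\nu(M,N)/2$ zeros can be guaranteed (Theorem \ref{th:lower}).
\item Over $\Lp$, as well as over $\Hr$, every matrix has an exact staircase form with more than $\nu(M,N)/2-5N/4$ zeros. In the square case it has $(N-1)(N-2)/2$ zeros (Theorem \ref{th:stair}).
\item Over $\Hr$, every square matrix with $\det\m A\not\equiv0$ can be made triangular (Theorem \ref{th:tri}). For these matrices both the number $N(N+1)$ of parameters and the number $N(N-1)/2$ of zeros are therefore optimal.
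\end{itemize}

Some ingredients have precedents elsewhere. Counting parameters by algebraic independence is the idea behind essential dimension \cite{BR}. For constant matrices under unitary similarity, the number of zeros is bounded by a count of the dimension of the group \cite[Proposition 2.4]{AD}. Our group has infinite dimension, and the main step in Theorem \ref{th:lower} is to build a matrix on which only a finite-dimensional triangular group has any effect. The shape of the staircase is one that occurs for Hilbert space operators in the work of G.~Weiss and his coauthors \cite[Remark 2.3]{PPW}, where it comes from the Gram--Schmidt process, which is not available over $\Lp$. Finally, Theorem \ref{th:tri} glues local solutions by means of the matrices commuting with a given one, as in Leiterer's approach \cite{Lei} to Guralnick's theorem on holomorphic similarity \cite{Gur}.

\section{Lower Bound on the Number of Parameters}

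On $S^1$ the value $\m A^P(z)$ is determined by $\m A(z)$. At $z=r$, instead, the Taylor coefficients of $\m A$ and $\m A^P$ can be prescribed independently, and a para-unitary matrix is just an invertible matrix. We let the entries of $\m A$ and $\m A^P$ vanish at $r$ to graded orders. The lower triangular factors in the LU decompositions of $\m U$ and $\m V$ then leave the leading coefficients unchanged, and the upper triangular factors have too few entries to simplify them.

\begin{theorem}\label{th:lower}
Let $r>1$ and $M\ge N$, and consider a finite list of $M\times N$ forms, each with fewer than $2MN-\nu(M,N)$ parameters. There exists a Laurent polynomial matrix $\m A(z)$ of rank $N$ such that, for all para-unitary $\m U,\m V$ over $\Hr$, the matrix $\m U^P\m A\m V$ has none of these forms. In particular, $\m A$ can be chosen so that $\m U^P\m A\m V$ never has more than $\nu(M,N)/2$ identically zero entries. Such matrices $\m A$ are dense among the continuous $M\times N$ matrices on $S^1$, in the uniform norm.
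\end{theorem}

\begin{proof}
Enlarge the list so that it is closed under permutations of rows and columns. Put $t=z-r$, let $\mathcal O$ be the ring of holomorphic germs at $t=0$, and let $\mathcal F$ be its field of fractions.

\emph{A polynomial identity.} Let $\m P(x)$ be a form in the list, with $p$ parameters. Define $\m P^P(x)$ by transposing $\m P$ and applying $f\mapsto f^P$ to its coefficients, so that $\m C=\m P(\psi)$ with $\psi$ real implies $\m C^P=\m P^P(\psi)$. Take indeterminates $\delta=(\delta_0,\dots,\delta_{M+N})$, and set $\m\Delta_1=\diag(\delta_1,\dots,\delta_M)$ and $\m\Delta_2=\diag(\delta_{M+1},\dots,\delta_{M+N})$. Let $\m X,\m Y$ be upper unitriangular matrices of sizes $M,N$ with indeterminate entries, and consider
\begin{equation}\label{eq:T}
\m T_1=\delta_0^{-1}\m X\m\Delta_1\m P(x)\m\Delta_2^{-1}\m Y^{-1},\qquad
\m T_2=\delta_0^{-1}\m Y\m\Delta_2\m P^P(x)\m\Delta_1^{-1}\m X^{-1}.
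\end{equation}
Their $2MN$ entries are polynomials over the field $\mathcal F(\delta)$ in the $\binom M2+\binom N2+p$ variables $\m X,\m Y,x$. We claim that they are algebraically dependent over $\mathcal F(\delta)$. If $M\le 2N+1$, this holds because there are fewer than $2MN$ variables.

Let $M>2N+1$ and suppose that the entries are independent. Then their Jacobian has rank $2MN$, and all $N\times N$ minors of $\m T_1,\m T_2$ are nonzero. For $N<i<k\le M-N$, take the column $\m a_i$ supported in $\{1,\dots,N,i\}$ with $i$-th entry $1$ and $\m T_2\m a_i=0$. Take also the row $\m b_k$ supported in $\{k,M-N+1,\dots,M\}$ with $k$-th entry $1$ and $\m b_k\m T_1=0$. The $\binom{M-2N}2$ matrices $\m Z=\m a_i\m b_k$ are strictly upper triangular and linearly independent. Differentiating \eqref{eq:T} with respect to $\m X$ in the direction $\m Z\m X$ gives $(\m Z\m T_1,-\m T_2\m Z)=0$. So the Jacobian has rank at most $\nu(M,N)+p<2MN$, a contradiction.

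Clear the denominators in a dependence relation, and multiply together the relations of all the forms. We obtain a nonzero polynomial $\Phi(\delta,\m T_1,\m T_2)$ with coefficients in $\mathcal O$ that vanishes under the substitution \eqref{eq:T} for every form in the list. Write it as a finite sum over multi-indices,
\begin{equation}\label{eq:Phi}
\Phi=\sum_\mu \delta^\mu\, t^{k_\mu}\,\Phi_\mu(t;\m T_1,\m T_2),
\end{equation}
where each $\Phi_\mu$ has coefficients in $\mathcal O$ and $\Phi_\mu(0;\cdot,\cdot)$ is a nonzero polynomial.

\emph{The matrix.} Choose integers $0<n_1<\dots<n_{M+N}<n_0$ such that the numbers $k_\mu+\sum_i\mu_in_i$ are pairwise distinct. This is possible because finitely many hyperplanes cannot contain all integer points of an open cone. Let $\mu^*$ give the smallest of these numbers, and choose constant matrices $\m B_1,\m B_2$ of rank $N$ with $\Phi_{\mu^*}(0;\m B_1,\m B_2)\ne0$. With $\m D_1=\diag(t^{n_1},\dots,t^{n_M})$ and $\m D_2=\diag(t^{n_{M+1}},\dots,t^{n_{M+N}})$, we require that
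\begin{equation}\label{eq:jets}
\m A=t^{n_0}\m D_1^{-1}\big(\m B_1+O(t)\big)\m D_2,\qquad
\m A^P=t^{n_0}\m D_2^{-1}\big(\m B_2+O(t)\big)\m D_1 .
\end{equation}
The leading exponents of all entries lie between $0$ and $2n_0$. Hence \eqref{eq:jets} prescribes finitely many Taylor coefficients of $\m A$ at the distinct points $r$ and $1/r$, and Hermite interpolation gives a polynomial solution. Every solution has rank $N$. We may add to it any Laurent polynomial matrix multiplied by $((z-r)(z-1/r))^{2n_0+1}$. This factor has no zeros on $S^1$, so the solutions are dense by the Weierstrass approximation theorem.

\emph{The contradiction.} Suppose that $\m C=\m U^P\m A\m V$ has a form in the list. Then $\m A=\m U\m C\m V^{-1}$ and $\m A^P=\m V\m C^P\m U^{-1}$, with $\m U,\m V$ invertible over $\mathcal O$. Permute their columns so that all leading principal minors are nonzero at $t=0$. We still have $\m C=\m P(\psi)$ for some $\m P$ in the list, and Gaussian elimination over $\mathcal O$ gives
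$$\m U=\m L_1\m R_1\m G_1,\qquad \m V=\m L_2\m R_2\m G_2,$$
with $\m L_i$ lower unitriangular, $\m R_i$ upper unitriangular and $\m G_i$ diagonal and invertible over $\mathcal O$. Since the exponents in $\m D_i$ increase, $\widetilde{\m L}_i:=\m D_i\m L_i\m D_i^{-1}=\m I+O(t)$. Now specialize \eqref{eq:T} at
$$x=\psi,\quad \m X=\m D_1\m R_1\m D_1^{-1},\quad \m Y=\m D_2\m R_2\m D_2^{-1},\quad \m\Delta_i=\m D_i\m G_i,\quad \delta_0=t^{n_0}.$$
Then $\m D_1\m U=\widetilde{\m L}_1\m X\m\Delta_1$ and $\m D_2\m V=\widetilde{\m L}_2\m Y\m\Delta_2$, so \eqref{eq:jets} yields
$$\m T_1=\widetilde{\m L}_1^{-1}\big(t^{-n_0}\m D_1\m A\m D_2^{-1}\big)\widetilde{\m L}_2=\m B_1+O(t),$$
and in the same way $\m T_2=\m B_2+O(t)$. Each $\delta_i$ vanishes to order exactly $n_i$. The term $\mu^*$ in \eqref{eq:Phi} therefore vanishes to order exactly $k_{\mu^*}+\sum_i\mu^*_in_i$, and all the other terms vanish to higher order. So $\Phi\neq0$ at this specialization, a contradiction.

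The statement on zeros follows by taking the list of all zero patterns with more than $\nu(M,N)/2$ zeros.
\end{proof}

By density, $\m A$ may be taken uniformly close on $S^1$ to a constant matrix with distinct positive singular values. The obstruction is thus unrelated to multiplexing and to sign changes of the singular values. For zero patterns one can also write down matrices of low degree.

\begin{example}\label{ex:explicit}
Let $r>1$ and consider the $N\times N$ matrix with entries
$$a_{ik}(z)=(z-r)^{N-1+k-i}\,(z^{-1}-r)^{N-1+i-k}\,(e_{ik}+f_{ik}z).$$
It satisfies \eqref{eq:jets} with $n_0=N-1$ and $\m D_1=\m D_2=\diag(t,\dots,t^N)$, and the map from the constants $(e_{ik},f_{ik})$ to $(\m B_1,\m B_2)$ is a real-linear bijection. Zero patterns are invariant under diagonal scaling. So for them \eqref{eq:T} can be replaced by $(\m X\m C_1\m Y^{-1},\m Y\m C_2\m X^{-1})$, where $\m C_1$ and $\m C_2^T$ are independent matrices with the given pattern. The polynomial $\Phi$ is then independent of $\delta$ and $t$, and the last part of the proof applies whenever $\Phi(\m B_1,\m B_2)\ne0$. Hence, for almost every choice of the constants, every decomposition \eqref{eq:dec} over $\Hr$ has at least $N(N+1)/2$ nonzero entries in $\m C$. \hfill$\triangle$
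\end{example}

\section{Polynomial Staircase Decomposition}

In this section $\R$ is either $\Lp$, with domain $\mathbb C\setminus\{0\}$, or $\Hr$, with domain $K_r$. Both rings are principal ideal domains, and their invertible elements are the functions with no zeros in the domain. A \emph{unit vector} is a vector $\m v\in\R^n$ with $\m v^P\m v=1$.

\subsection{Existence of Unit Vectors}

We use the classical spectral factorization in the following form. \emph{If $\m G=\m G^P\in\R^{n\times n}$ is positive definite on $S^1$, then $\m G=\m B^P\m B$ for some $\m B\in\R^{n\times n}$ that is invertible at all points of the domain with $|z|\ge1$.} For $\Lp$ this is the matrix Fej\'er--Riesz theorem \cite{Ros}. For $\Hr$, the Wiener--Hopf factor $\m B$ of \cite{GK} is holomorphic for $|z|>1$, and continuous and invertible for $|z|\ge1$. The formula $\m B=(\m B^P)^{-1}\m G$ continues it to the rest of the annulus.

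It follows that every unit vector $\m v$ is a column of a para-unitary matrix over $\R$. Indeed $\R^n=\R\m v\oplus\ker\m v^P$. If the columns of $\m E$ are a basis of the kernel, then $[\m v\ \m E]$ is invertible over $\R$. So is $\m E^P\m E=\m B^P\m B$, and $[\m v\ \ \m E\m B^{-1}]$ is para-unitary.

What cannot be done is to normalize a given vector $\m x$, since $\m x^P\m x$ may vanish away from $S^1$ even where $\m x$ does not. The next lemma takes the place of normalization.

\begin{lemma}\label{lem:one}
Let $\m G=\m G^P\in\R^{n\times n}$ be positive definite on $S^1$, and suppose that $\m G(z)$ is not the zero matrix at any point of the domain. Then $\m e^P\m G\m e=1$ for some $\m e\in\R^n$.
\end{lemma}

\begin{proof}
Factor $\m G=\m B^P\m B$ as above. We need a unit vector $\m v$ such that $\m e:=\m B^{-1}\m v$ has no poles in the domain. Let $q$ be the monic polynomial whose zeros, with multiplicity, are those of $\det\m B$ in the domain. They lie in $0<|z|<1$. If $q=1$, any unit vector works, so assume $q\ne1$. Since $\m B(z)$ is never zero, $n\ge2$, and there is a constant vector $\m c$ with $\m B\m c\ne0$ at the zeros of $q$. After multiplying $\m B$ on the left by a constant unitary matrix, we may write near these zeros
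$$\m B\m c=w\begin{pmatrix}1\\ \m g\end{pmatrix},\qquad w\neq0,$$
with $w$ and $\m g$ holomorphic.

Let $\mathcal B$ be the compact convex set of polynomial vectors $\m b\in\mathbb C[z]^{n-1}$ of degree less than $\deg q$ with $\|\m b\|\le1/2$ on $S^1$. By the Fej\'er--Riesz theorem, for $\m b\in\mathcal B$ the outer function
$$a_{\m b}(z)=\exp\left(\frac1{4\pi}\int_0^{2\pi}\frac{e^{j\theta}+z}{e^{j\theta}-z}\log\big(1-\|\m b(e^{j\theta})\|^2\big)\,d\theta\right),\qquad |z|<1,$$
is a polynomial with $a_{\m b}^Pa_{\m b}+\m b^P\m b=1$. It is bounded by $1$ on the unit disc and depends continuously on $\m b$, uniformly on compact subsets of the disc.

Let $F_k(\m b)$ be the Hermite interpolant of $z^ka_{\m b}\m g$ at the zeros of $q$, of degree less than $\deg q$. The map $F_k$ is continuous. By the Cauchy estimates, $F_k\to0$ uniformly on $\mathcal B$ as $k\to\infty$. For large $k$ it therefore maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point $\m b$. The vector $\m v:=\binom{a_{\m b}}{z^{-k}\m b}\in\Lp^n$ is a unit vector, and $\m v-(a_{\m b}/w)\m B\m c$ is divisible by $q$ near the zeros of $q$. Since $q\m B^{-1}$ has no poles in the domain, neither has $\m B^{-1}\m v$.
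\end{proof}

\subsection{Reduction to Staircase Form}

A Householder reflection compresses a constant vector to one entry. Lemma \ref{lem:one} allows us to compress a vector over $\R$ to two entries, and this is enough to come within $5N/4$ of the bound in Theorem \ref{th:lower}.

\begin{theorem}\label{th:stair}
Let $\R$ be $\Lp$ or $\Hr$. For every $\m A\in\R^{M\times N}$ there exist para-unitary matrices $\m U,\m V$ over $\R$ such that
$$(\m U^P\m A\m V)_{ik}\equiv0\qquad\text{whenever}\quad i>2k\quad\text{or}\quad k>2i+1 .$$
The number of these positions is $(N-1)(N-2)/2$ if $M=N$, and it exceeds $\nu(M,N)/2-5N/4$ for all $M\ge N$.
\end{theorem}

\begin{proof}
Let $0\ne\m x\in\R^n$ with $n\ge3$, and let the columns of $\m E$ be a basis of $\ker\m x^P$. This kernel is a direct summand of $\R^n$, so $\m E(z)$ and $\m E^P(z)$ have rank $n-1$ at every point. Hence $\m E^P\m E$ has rank at least $n-2\ge1$ everywhere, and it is positive definite on $S^1$. Lemma \ref{lem:one} gives a unit vector $\m u=\m E\m e$ with $\m u^P\m x=0$. If $\m Q$ is para-unitary with last column $\m u$, then the last entry of $\m Q^P\m x$ is zero. By iteration, a para-unitary matrix annihilates all entries of $\m x$ after the first two.

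For $k=1,2,\dots$ perform the following two operations, skipping those with nothing to annihilate.
\begin{itemize}
\item Act on the rows $2k-1,\dots,M$ to annihilate column $k$ below row $2k$.
\item Act on the columns $2k,\dots,N$ to annihilate row $k$ beyond column $2k+1$.
\end{itemize}
The first operation does not touch the rows $l<k$, and the columns $l<k$ already vanish from row $2l+1\le2k-1$ onwards. The second does not touch the columns $l\le k$, and the rows $l<k$ already vanish from column $2l+2\le2k$ onwards. So all earlier zeros are preserved.

Put $s(n):=\sum_{k\ge1}(n-2k)_+=\frac12\binom n2-\frac12\lfloor n/2\rfloor$. For $M\ge N$ the number of positions is $s(M)-s((M-2N)_+)+s(N-1)$. For $M=N$ this equals $\sum_{l\ge2}(N-l)_+=(N-1)(N-2)/2$. In general it falls short of $\nu(M,N)/2$ by
$$\frac12\left(\Big\lfloor\frac M2\Big\rfloor-\Big\lfloor\frac{(M-2N)_+}2\Big\rfloor\right)+\frac{N-1}2+\frac12\Big\lfloor\frac{N-1}2\Big\rfloor\le\frac N2+\frac{3(N-1)}4<\frac{5N}4 .$$
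This proves both counts.
\end{proof}

In the square case the staircase has $N-1$ fewer zeros than a triangular matrix. With polynomial factors, the triangular form can in fact be out of reach.

\begin{example}\label{ex:fir}
Let $N\ge2$, and let $f$ be the polynomial of degree one with $f(1)=1$ and $f(-1)=2^N$. Write $\diag(2^{1-N},2,\dots,2)$, which has determinant $1$, as a product of elementary matrices, each with unit diagonal and one off-diagonal entry. Multiply these off-diagonal entries by $(1-z)/2$ and call the new product $\m E(z)$. Then $\m A:=\diag(f,1,\dots,1)\m E$ satisfies
$$\m A(1)=\m I,\qquad \m A(-1)=2\m I,\qquad \det\m A=f.$$
Suppose that $\m C=\m U^P\m A\m V$ is triangular, with $\m U,\m V$ para-unitary over $\Lp$. Its diagonal entries multiply to $f$ times a monomial, so one of them is a monomial and has constant modulus on $S^1$. But $\m C(1)$ and $\m C(-1)/2$ are triangular and unitary, so this modulus equals both $1$ and $2$, which is impossible. \hfill$\triangle$
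\end{example}

\section{Holomorphic Triangular Decomposition}

Here we show that over $\Hr$ the bound of Theorem \ref{th:lower} is attained by nonsingular square matrices. To start a triangular form we need unit vectors $\m u,\m v$ with $\m A\m v=c\m u$. This amounts to finding a vector on which two para-Hermitian forms are both free of zeros, whereas Lemma \ref{lem:one} handles only one. By Example \ref{ex:fir}, the solution cannot be polynomial in general, and we build it with exponentials. We begin in dimension two.

\begin{lemma}\label{lem:two}
Consider two para-Hermitian matrices over $\Hr$,
$$\m G_1=\begin{pmatrix}1&0\\0&\delta\end{pmatrix},\qquad \m G_2=\begin{pmatrix}\alpha&\beta^P\\ \beta&\mu\end{pmatrix},$$
where $\alpha,\delta>0$ on $S^1$ and $\alpha,\beta$ have no common zero in $K_r$. There exists $\m x\in\Hr^2$ such that $\m x^P\m G_1\m x=1$ and $\m x^P\m G_2\m x$ has no zeros in $K_r$.
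\end{lemma}

\begin{proof}
If $\alpha$ has no zeros in $K_r$, take $\m x=(1,0)^T$. Assume that it has some, so that $\beta\not\equiv0$.

\emph{The value of the second form.} Write $\beta$ as a polynomial $q_0$ with zeros in $K_r$ times an invertible function, and put $q=q_0q_0^P$. Since $\alpha$ is real, it does not vanish at the zeros of $q$. We can thus choose a holomorphic branch $\ell=\ell^P$ of $\log\alpha$ near $S^1\cup\{q=0\}$: the real branch near $S^1$, any branch near the zeros outside $S^1$, and the reflected one near the zeros inside.

Let $\tau_0\in\Lp$ be such that $(\ell-\tau_0)/q$ is holomorphic at the zeros of $q$. Replacing it with $(\tau_0+\tau_0^P)/2$, we may take $\tau_0$ real. Approximate $(\ell-\tau_0)/q$ uniformly on $S^1$ by a real $\tau_1\in\Lp$, and set
$$\gamma:=\exp(\tau_0+q\tau_1),\qquad \varepsilon:=\frac{\gamma-\alpha}{\beta\beta^P},\qquad \kappa:=1+\varepsilon(\mu-\gamma\delta).$$
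Where $\ell$ is defined we have $\gamma=\alpha\exp\big(q\,[\tau_1-(\ell-\tau_0)/q]\big)$. Hence $\varepsilon$ is a real element of $\Hr$, and it is as small as we like on $S^1$. Fix $\tau_1$ so that $\kappa>0$ on $S^1$. Notice that $\varepsilon\not\equiv0$, because $\gamma$ has no zeros.

\emph{Two partial solutions.} Consider the equations
\begin{equation}\label{eq:pair}
\m y\m G_1\m x=1,\qquad \m y\m G_2\m x=\gamma
\end{equation}
for a column $\m x$ and a row $\m y$. We want a holomorphic solution with $\m y=\m x^P$. Without this symmetry, a solution on the whole annulus is
$$\m x_+=(1,0)^T,\qquad \m y_+=(1,\beta^P\varepsilon).$$
To find a symmetric one, put
$$\m H:=\m G_2-\gamma\m G_1=\begin{pmatrix}-\beta\beta^P\varepsilon&\beta^P\\ \beta&\mu-\gamma\delta\end{pmatrix},\qquad \det\m H=-\beta\beta^P\kappa\not\equiv0,$$
and factor $\kappa=\varphi^P\varphi$ in $\Hr$. The nonzero vector $\m w=(1+\varphi,\beta\varepsilon)^T$ satisfies $\m w^P\m H\m w=\beta\beta^P\varepsilon(\kappa-\varphi^P\varphi)=0$. Divide $\m w$ by the greatest common divisor of its entries, so that $\omega:=\m w^P\m G_1\m w$ is positive on $S^1$. Then $\m x_0:=\m w/\sqrt\omega$ and $\m x_0^P$ solve \eqref{eq:pair} on every symmetric domain on which $\omega$ has a real holomorphic square root without zeros.

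\emph{A covering of the annulus.} The matrix $\m T:=\delta\m G_1^{-1}\m G_2$ has entries in $\Hr$ and satisfies
\begin{equation}\label{eq:sym}
\m G_i\m T=\m T^P\m G_i,\qquad i=1,2.
\end{equation}
The discriminant of its characteristic polynomial is $\Delta=(\delta\alpha-\mu)^2+4\delta\beta\beta^P$, which is positive on $S^1$ wherever $\beta\neq0$. Choose $r'>r$ such that all the functions above, except $\ell$ and $\m x_0$, belong to $\mathcal H_{r'}$, and let $W$ be the interior of $K_{r'}$. The real function $h:=\omega\,\delta\,\Delta\det\m H$ has finitely many zeros in $W$.

Take $\rho\in(1,r')$ smaller than the moduli of all the zeros of $h$ in $1<|z|<r'$. Through each of these zeros draw the radial slit $\rho\le|z|<r'$. Surround the distinct slits by disjoint thin open sectors of $1<|z|<r'$, and call $W_+$ the union of the sectors. Let $W_-$ be the image of $W_+$ under $z\mapsto1/\overline z$, and let $W_0$ be $W$ with the slits and their reflections removed. These three open sets cover $W$.

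The set $W_0$ retracts radially onto $S^1$, and $\omega$ has no zeros in it. So the positive square root of $\omega$ on $S^1$ continues to $W_0$, and $\m x_0$ is defined there. Each component of $W_0\cap W_+$ is a slit sector, which is simply connected and contains no zero of $h$.

\emph{Comparison on the overlap.} On such a component we can write $\m G_1^{-1}\m G_2=\lambda_1\m\Pi_1+\lambda_2\m\Pi_2$, with distinct holomorphic eigenvalues and holomorphic spectral projectors of rank one. For any solution of \eqref{eq:pair}, the numbers $w_i:=\m y\m G_1\m\Pi_i\m x$ satisfy $w_1+w_2=1$ and $\lambda_1w_1+\lambda_2w_2=\gamma$. They are therefore the same for all solutions. They are also nonzero, because $\delta(\lambda_1-\gamma)(\lambda_2-\gamma)=\det\m H\ne0$. Consequently there are holomorphic functions $g_1,g_2$ without zeros such that
$$\m\Pi_i\m x_+=g_i\m\Pi_i\m x_0,\qquad \m y_+\m G_1\m\Pi_i=g_i^{-1}\m x_0^P\m G_1\m\Pi_i .$$
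Choose logarithms of $g_1,g_2$ and write $\sum_i(\log g_i)\m\Pi_i=a\m I+b\m T$, with $a,b$ holomorphic. By \eqref{eq:sym},
\begin{equation}\label{eq:over}
\m x_+=e^{a\m I+b\m T}\m x_0,\qquad \m y_+=\m x_0^Pe^{-a\m I-b\m T^P}\qquad\text{on }W_0\cap W_+ .
\end{equation}

\emph{Gluing.} Put $W_1=W_+\cup W_-$, and define $\m x_1:=\m x_+$ on $W_+$ and $\m x_1:=\m y_+^P$ on $W_-$. Then $(\m x_1,\m x_1^P)$ solves \eqref{eq:pair} on $W_1$. Extend $a,b$ to $W_0\cap W_-$ by $a=-a^P$ and $b=-b^P$. The first identity in \eqref{eq:over} and the para-Hermitian conjugate of the second say that $\m x_1=e^{a\m I+b\m T}\m x_0$ on all of $W_0\cap W_1$.

Every function holomorphic on the intersection of two open subsets of $\mathbb C$ is the difference of a function holomorphic on the first and one holomorphic on the second \cite[Theorem 1.4.5]{Hor}. So $a=a_0-a_1$ and $b=b_0-b_1$, with $a_k,b_k$ holomorphic on $W_k$. Replacing $a_k$ with $(a_k-a_k^P)/2$, and likewise $b_k$, we may assume that $a_k^P=-a_k$ and $b_k^P=-b_k$. The two vectors $e^{a_k\m I+b_k\m T}\m x_k$, $k=0,1$, agree on $W_0\cap W_1$ and define a holomorphic vector $\m x$ on $W$. On $W_k$, by \eqref{eq:sym},
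$$\m x^P\m G_i\m x=\m x_k^P\,e^{-a_k\m I-b_k\m T^P}\m G_i\,e^{a_k\m I+b_k\m T}\m x_k=\m x_k^P\m G_i\m x_k .$$
Thus $\m x^P\m G_1\m x=1$ and $\m x^P\m G_2\m x=\gamma$.
\end{proof}

The general case reduces to Lemma \ref{lem:two} once the zeros of $\det\m A$ are shared suitably between the two sides. Those inside $S^1$ go to the right factor and the others go to the left factor.

\begin{theorem}\label{th:tri}
Let $r\ge1$ and $\m A\in\Hr^{N\times N}$ with $\det\m A\not\equiv0$. There exist para-unitary matrices $\m U,\m V$ over $\Hr$ such that $\m U^P\m A\m V$ is upper triangular.
\end{theorem}

\begin{proof}
It is enough to find unit vectors $\m u,\m v$ with $\m A\m v\in\Hr\m u$. We can then complete them to para-unitary matrices and proceed by induction on the trailing block, whose determinant is again not identically zero.

Take a Smith form $\m A=\m E\diag(d_i)\m F$, where $\m E,\m F$ are invertible over $\Hr$ and $d_1\mid\dots\mid d_N$ are monic polynomials with zeros in $K_r$. Split $d_i=d_i^-d_i^+$, where $d_i^-$ has its zeros in $|z|<1$ and $d_i^+$ in $|z|\ge1$. Define
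$$\m X:=\m F^{-1}\diag(d_N^-/d_i^-),\qquad \m Y:=\m E\diag(d_i^+/d_1^+),\qquad\text{so that}\quad \m A\m X=d_1^+d_N^-\,\m Y .$$
The last column of $\m X$ and the first column of $\m Y$ vanish nowhere in $K_r$. Moreover, $\m X(z)$ is invertible for $|z|\ge1$ and $\m Y(z)$ is invertible for $|z|<1$. Let $\m Q_1:=\m X^P\m X$ and $\m Q_2:=\m Y^P\m Y$. At a point off $S^1$, each of them is the product of an invertible matrix and a nonzero one. On $S^1$, the first is positive definite and the second is positive semidefinite and nonzero. So neither is the zero matrix at any point of $K_r$.

Lemma \ref{lem:one} gives $\m e$ with $\m e^P\m Q_1\m e=1$. Add to $\m e$ a small constant vector, chosen so that $\m Q_2\m e\ne0$ at the finitely many zeros of $\det\m Q_2$. The function $\m e^P\m Q_1\m e$ still has no zeros in $K_r$, and dividing $\m e$ by its spectral factor restores the value $1$. Now $\m Q_2\m e$ vanishes nowhere, and in particular $\alpha:=\m e^P\m Q_2\m e$ is positive on $S^1$.

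If $\alpha$ has no zeros in $K_r$, put $\m g=\m e$. Otherwise choose a constant vector $\m f_0$ with $\m f_0^H\m Q_2\m e\ne0$ at the zeros of $\alpha$. The vector $\widetilde{\m f}:=\m f_0-\m e(\m e^P\m Q_1\m f_0)$ satisfies $\m e^P\m Q_1\widetilde{\m f}=0$, and $\widetilde{\m f}^P\m Q_2\m e$ differs from $\m f_0^H\m Q_2\m e$ by a multiple of $\alpha$. Let $\m f$ be $\widetilde{\m f}$ divided by the greatest common divisor of its entries. Then $\delta:=\m f^P\m Q_1\m f$ is positive on $S^1$, and $\beta:=\m f^P\m Q_2\m e$ has no zero in common with $\alpha$. Apply Lemma \ref{lem:two} to $\m G_i=[\m e\ \m f]^P\m Q_i[\m e\ \m f]$ and put $\m g=[\m e\ \m f]\m x$.

In both cases $\m g^P\m Q_1\m g=1$, while $\m g^P\m Q_2\m g$ has no zeros in $K_r$ and is positive on $S^1$. Write the latter as $b^Pb$ with $b$ invertible in $\Hr$. Then $\m v:=\m X\m g$ and $\m u:=\m Y\m g/b$ are unit vectors with $\m A\m v=d_1^+d_N^-\,b\,\m u$.
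\end{proof}

The matrices of Theorem \ref{th:lower} have full rank. So for $r>1$, and among square matrices with $\det\m A\not\equiv0$, the triangular form has the largest number of zeros and the smallest number of parameters that can be guaranteed. The hypothesis on the determinant cannot be dropped from Theorem \ref{th:tri}.

\begin{example}
Let $r>1$ and $\m x=(1-z,\ r^{1/2}-r^{-1/2})^T$. This vector vanishes nowhere, but $\m x^P\m x=r+r^{-1}-z-z^{-1}$ vanishes at $z=r$. Take $\m A=\m x\m x^P$. If an entry of $\m U^P\m A\m V=(\m U^P\m x)(\m V^P\m x)^P$ were identically zero, then $\m U^P\m x$ or $\m V^P\m x$ would have a single nonzero entry $c$. Then $c$ would have no zeros in $K_r$, and neither would $c^Pc=\m x^P\m x$. So no entry of $\m A$ can be annihilated by para-unitary factors over $\Hr$. \hfill$\triangle$
\end{example}

\section{Conclusions}

The block pseudo-circulant SVD relies on the freedom to shrink the annulus of holomorphy. Once an annulus of positive width is prescribed, the number of real functions needed to describe the middle factor of a nonsingular $N\times N$ matrix rises, in the worst case, from at most $2N$ to exactly $N(N+1)$, and the triangular form is optimal. For square Laurent polynomial matrices, requiring the factors to be Laurent polynomials as well lowers the guaranteed number of zeros by at most $N-1$.

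Two questions remain. The first is the exact worst-case number of zeros for polynomial factors, and for singular or rectangular matrices, where our bounds differ by less than $5N/4$. The second concerns generic matrices of a fixed degree. The matrices of Theorem \ref{th:lower} are dense in the uniform norm on $S^1$, but they are special at the points $r$ and $1/r$, and our argument does not exclude sparser forms for generic ones.

\end{document}
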